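# Optimal regret up to the last tie

Claude

*Autonomous unpublished manuscript*

**Abstract.** For prediction with two experts, Harvey, Liaw, Perkins and Randhawa showed that the best regret bound valid at all times $t$ is $\gamma\sqrt t/2\approx0.653\sqrt t$. This bound keeps growing after the contest between the experts has been decided. We determine how far it can be improved by charging only for the undecided part of the game.

If $t$ is replaced by the time $s$ of the last tie, the optimal bound is $\sqrt{\pi s/8}/\lambda\approx0.946\sqrt s$, where $\lambda$ is the Laplace limit. If $t$ is replaced by the number $N$ of rounds in which the comparator did not lead, the optimal bound is about $1.43\sqrt N$, with a constant determined by an explicit integral. Neither guarantee is compatible with the constant $\gamma/2$: subject to anytime regret $(\gamma/2+\epsilon)\sqrt t$, the best bound in terms of $s$ is $\Theta(\epsilon^{-0.227\ldots})\sqrt s$. With many experts, in contrast, replacing $t$ by $s$ leaves the optimal leading constant unchanged.

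## 1 Introduction

In prediction with expert advice, an algorithm repeatedly distributes a unit of weight over $n$ experts, and an adversary assigns each expert a cost in $[0,1]$. The regret is the amount by which the algorithm's total cost exceeds that of the best expert. For two experts and a known horizon $T$, Cover [7] found that the optimal regret is asymptotic to $\sqrt{T/2\pi}$. Harvey, Liaw, Perkins and Randhawa [12] solved the *anytime* problem, where the bound must hold at every time $t$. The answer is $\gamma\sqrt t/2$ with $\gamma\approx1.3069$.

That constant cannot be lowered, but $t$ can be a poor measure of difficulty. Suppose one expert takes the lead in the first round, and its lead then alternates between 1 and 2 forever. Following the leader has regret $1/2$, while the regret of the algorithm of [12] grows like $\sqrt t$.

One would like regret to stop growing once the lead stops changing. The relevant horizon is then the time of the last tie. The algorithm is never told this time, even after it has passed. More ambitiously, the regret against an expert might depend only on how many rounds that expert spent out of the lead.

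**Results and techniques.** We find the exact minimax constant for both guarantees.

| The regret bound is $c\sqrt m$, where $m$ is | Optimal $c$ | Source |
|---|---|---|
| a known horizon (asymptotically) | $0.399$ | [7] |
| the current time | $0.653$ | [12] |
| the time of the last tie | $0.946$ | Theorem 2.1 |
| the number of rounds the comparator did not lead | $1.43$ | Theorem 2.2 |

Our upper bounds have no additive terms, and our lower bounds apply to all algorithms. We also prove that no algorithm with the optimal anytime constant has either guarantee, with any constant, and we find the exact exponent of the trade-off (Theorem 2.3).

The adversary in [12] stops a random walk when it strays too far from zero. Here what matters is how long the walk stays away from zero. The two constants therefore come from integral equations for excursion lengths.

**Application.** Davis [9] proved that $\mathrm E|X_\tau|\le\gamma\,\mathrm E\sqrt\tau$ for a simple random walk $X$ and a stopping time $\tau$. We obtain the sharp inequality in which $\tau$ on the right is replaced by the time of the last departure from zero.

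**Related work.** Luo and Schapire [13] separated the anytime and fixed-horizon problems and proposed averaging fixed-horizon algorithms over a fictitious random horizon. Our optimal algorithms use this idea, with a horizon distribution that responds to the costs. The algorithm being averaged is the Gaussian form of Cover's, studied by Greenstreet, Harvey and Portella [11]. Among recent results on sharp constants, Calder and Drenska [5] treat five experts with a known horizon. Cai et al. [4] achieve anytime regret $(1+o(1))\sqrt{t\ln n/2}$ for large $n$, which Theorem 2.4 strengthens.

The closest data-dependent guarantees compete with following the leader, whose regret is at most the number of leader changes. FlipFlop [10] and SMART [1] come within a constant factor of the smaller of that algorithm's regret and a worst-case bound; see also [15]. If the last tie is at time $s$, these guarantees give only $O(\min\{s,\sqrt t\})$. The order $\sqrt s$ is not hard to reach (Appendix A). We know of no earlier work on the optimal constants or the trade-off. For other sharp inequalities about the zeros of Brownian motion derived from pathwise bounds, see [8].

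## 2 Discussion of results and techniques

### 2.1 Formal problem statement

In round $t$ a deterministic algorithm chooses a distribution $x_t$ on the experts, and then sees $\ell_t\in[0,1]^n$. Put $L_{t,i}=\sum_{u\le t}\ell_{u,i}$ and

$$\mathrm{Reg}_i(t)=\sum_{u\le t}\langle x_u,\ell_u\rangle-L_{t,i},\qquad \mathrm{Reg}(t)=\max_i\mathrm{Reg}_i(t).$$

Round $t$ is *led* by expert $i$ if $L_{t-1,i}+1\le L_{t-1,j}$ for all $j\ne i$, so that $i$ cannot be overtaken in that round. A round led by nobody is *contested*. For binary costs, meaning costs in $\{0,1\}$, the contested rounds are exactly those that begin with a tie for first place. Define

- $s_t$, the last contested round among $1,\dots,t$;
- $N_i(t)$, the number of rounds among $1,\dots,t$ not led by $i$.

The leader of a round is still a best expert after it. Hence all rounds in $(s_t,t]$ have the same leader, and some best expert $i$ at time $t$ satisfies

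$$N_i(t)\le s_t\le t.\tag{2.1}$$

Except in Theorem 2.4 and its proof, $n=2$. Write $S_t=L_{t,2}-L_{t,1}$ and $p_t=x_{t,2}$. Then

$$\mathrm{Reg}_1(t)=\sum_{u\le t}p_u(S_u-S_{u-1}),\qquad \mathrm{Reg}_2(t)=\mathrm{Reg}_1(t)-S_t .$$

If $S$ is a simple random walk, then $\mathrm{Reg}(t)-|S_t|/2=\mathrm{Reg}_1(t)-S_t/2$ is a martingale. For bounded stopping times $\tau$, this gives

$$\mathrm E\,\mathrm{Reg}(\tau)=\mathrm E|S_\tau|/2.\tag{2.2}$$

### 2.2 Statement of results

The *Laplace limit*, known from the series solution of Kepler's equation, is

$$\lambda=\max_{w>0}\frac{w}{\cosh w}\approx0.66274 .$$

Let $y\approx1.1997$ be the maximizer, and put

$$D=\cosh^2y\approx3.277,\qquad c_{\rm tie}=\frac{\sqrt{\pi/8}}{\lambda}\approx0.946 .$$

Throughout, $G$ is a standard Gaussian. For $0<s\le t$ and $g\ge0$, define

$$R(s,t,g)=c_{\rm tie}\,\mathrm E\sqrt{\min\Big\{s,\ \frac{t+g^2/G^2}{D}\Big\}}.\tag{2.3}$$

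> **Algorithm 1.** In round $t$, let $U(x)=R(s_t,t,|x|)+\min\{x,0\}$. Give expert 2 the weight
> $$p_t=\tfrac12\big(U(S_{t-1}+1)-U(S_{t-1}-1)\big).$$

The value $s_t$ is known at the start of round $t$. Whenever $t\ge Ds_t$, the algorithm follows the leader.

**Theorem 2.1 (Last tie).**

(a) Algorithm 1 satisfies $\mathrm{Reg}(t)\le c_{\rm tie}\sqrt{s_t}$ for all $t$ and all costs in $[0,1]$.

(b) Suppose an algorithm satisfies $\mathrm{Reg}(t)\le c\sqrt{s_t}+K$ for all $t$ and all binary costs, where $K$ is a constant. Then $c\ge c_{\rm tie}$.

For $r>1$ and $\zeta$ in the upper half-plane, let

$$Y_r(\zeta)=(r-\zeta)^{-1/2}\exp\Big(\frac1\pi\int_{1/r}^r\frac{\operatorname{arccot}\sqrt w}{w-\zeta}\,dw\Big).$$

Roots are principal, and values on the real line are limits from above. Put

$$J_r=\int_{1/r}^r\operatorname{Re}Y_r(\xi)\,\frac{d\xi}{\xi},\qquad c_r=\frac{\sqrt{2\pi}}{J_r},\qquad c_{\rm lead}=\inf_{r>1}c_r .$$

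Numerical integration gives $c_{\rm lead}\approx1.43$, near $r=7$. The proofs do not use this estimate.

**Theorem 2.2 (Rounds without the lead).**

(a) Some algorithm satisfies $\mathrm{Reg}_i(t)\le c_{\rm lead}\sqrt{N_i(t)}$ for both experts $i$, all $t$ and all costs in $[0,1]$.

(b) Suppose an algorithm satisfies $\mathrm{Reg}_i(t)\le c\sqrt{N_i(t)}+K$ on binary costs whenever $i$ is a best expert at time $t$. Then $c\ge c_{\rm lead}$.

Let $M$ be Kummer's confluent hypergeometric function. The constant $\gamma$ is the positive root of $M(-\frac12,\frac12,\gamma^2/2)=0$. Let $\omega\approx2.199$ be the smallest positive root of

$$M(-\omega,\tfrac32,\gamma^2/2)=0,$$

so that $1/(2\omega)\approx0.227$.

**Theorem 2.3 (Trade-off).** Let $0<\epsilon\le1$, and consider the guarantee

$$\mathrm{Reg}(t)\le\min\big\{(\gamma/2+\epsilon)\sqrt t,\ C\sqrt{s_t}\big\}+K\qquad\text{for all }t.\tag{2.4}$$

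(a) It is achievable for costs in $[0,1]$ with $K=0$ and $C=O(\epsilon^{-1/(2\omega)})$.

(b) Even for binary costs and arbitrary $K$, it requires $C=\Omega(\epsilon^{-1/(2\omega)})$.

The implied constants are absolute.

In particular, an algorithm with worst-case regret $(\gamma/2+o(1))\sqrt t$ cannot have regret $O(\sqrt{s_t})$. By (2.1), it cannot have regret $O(\sqrt{N_i(t)})$ either.

**Theorem 2.4 (Many experts).** For $n$ experts, some algorithm satisfies

$$\mathrm{Reg}(t)\le\big(1+O((\ln n)^{-1/4})\big)\sqrt{s_t\ln n/2}\qquad\text{for all }t.$$

The leading constant is optimal, by $s_t\le t$ and the fixed-horizon lower bound of [6].

### 2.3 Techniques

**Lower bounds.** We record the largest regret that an algorithm can have at a tie. One excursion of a random walk raises the expected regret by at least $1/2$, which gives an inequality for this record. We then touch the record from above by an explicit function and evaluate the inequality at the point of contact. Theorem 2.2 needs a continuous family of such functions, in the spirit of the sliding method [2].

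**Upper bounds.** As in [12], we design a potential in continuous time and play its discrete derivative. A single lemma handles discretization for all our potentials. It rests on the Skorokhod embedding, which Davis [9] used for his random walk inequality.

For Theorem 2.2 there is one potential for each possible leader, and the two must agree at ties. This is an Abel equation with two kernels. The function $Y_r$ comes from solving it by the classical Riemann–Hilbert method [14]. We verify the solution directly.

### 2.4 Application

For a simple random walk $X$ started at zero, $s_t=1+\max\{u<t:X_u=0\}$.

**Theorem 2.5.** Every finite stopping time $\tau\ge1$ satisfies

$$\mathrm E|X_\tau|\le\frac{\sqrt{\pi/2}}{\lambda}\,\mathrm E\sqrt{s_\tau},$$

and this fails for every smaller constant.

*Proof.* For bounded $\tau$, combine (2.2) with Theorem 2.1(a). Fatou's lemma and the monotonicity of $s_t$ give the general case.

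Suppose the inequality holds with constant $2c$. Let

$$f(t)=\inf_\tau\mathrm E\big[c\sqrt{t+s_\tau}-|X_\tau|/2\big],$$

where $\tau\ge1$ ranges over bounded stopping times. Then $f(t)\ge f(0)\ge0$.

Let $T$ be the first return to zero, and consider the following rule. If $T>m$, stop at time $m$. Otherwise, at time $T$, either stop or continue almost optimally, whichever is cheaper. Since $\mathrm E[|X_m|;T>m]=1$, letting $m\to\infty$ gives

$$f(t)+\tfrac12\le\mathrm E\min\{f(t+T),c\sqrt{t+1}\}.$$

Lemma 4.2 below yields $c\ge c_{\rm tie}$. ∎

### 2.5 Basic facts about two special functions

For $h\in\mathbb R$ and $g\ge0$, let $\Psi(h,g)=\mathrm E(\sqrt{h_+}\,|G|-g)_+$.

**Fact 2.6.**

1. $\Psi(h,0)=\sqrt{2h_+/\pi}$ and $-\partial_g\Psi=\Pr[\sqrt{h_+}\,|G|>g]$.
2. For $g>0$, $\Psi$ is smooth and $\partial_h\Psi=\frac12\partial_{gg}\Psi$.
3. $\Psi(h,0)-\Psi(h,g)$ is nondecreasing in $h$.
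4. $\Psi(h,g)=\mathrm E\,\Psi(h-g^2/G^2,0)$.

*Proof.* Parts 1 and 2 follow by direct calculation. The difference in part 3 is $\mathrm E\min\{\sqrt{h_+}|G|,g\}$. For part 4, the maximum of Brownian motion on $[0,h]$ has the law of $\sqrt h|G|$, and its hitting time of $g$ has the law of $g^2/G^2$. Apply the strong Markov property at that time. ∎

By the Sokhotski–Plemelj formula, the argument of $Y_r(\xi)$ is $0$ for $\xi<1/r$, is $\operatorname{arccot}\sqrt\xi$ for $1/r<\xi<r$, and is $\pi/2$ for $\xi>r$. Consequently

$$\mu_r(d\xi)=\frac{\operatorname{Re}Y_r(\xi)}{J_r\,\xi}\,d\xi=\frac{\operatorname{Im}Y_r(\xi)}{J_r\sqrt\xi}\,d\xi\qquad(1/r<\xi<r)\tag{2.5}$$

is a probability measure.

**Lemma 2.7.** For $a,b>0$, the following two expressions are equal:

$$\begin{aligned}W_r(a,b)&=\sqrt b-\frac1\pi\int_0^\infty\operatorname{Re}Y_r(\xi)\sqrt{(\xi b-a)_+}\,\frac{d\xi}\xi\\&=\sqrt a-\frac1\pi\int_0^\infty\operatorname{Im}Y_r(\xi)\sqrt{(a-\xi b)_+}\,\frac{d\xi}\xi .\end{aligned}\tag{2.6}$$

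Moreover:

1. The integrals are $C^1$ in $(a,b)$, also when restricted to subintervals.
2. $W_r$ is homogeneous of degree $1/2$ and nondecreasing in each variable. It equals $\sqrt{\min\{a,b\}}$ outside the cone $1/r<a/b<r$, and is everywhere at least $\sqrt{\min\{a,b\}/r}$.
3. $W_{r'}/W_r\to1$ uniformly as $r'\to r$.
4. $W_r(1,1)\to0$ as $r\to\infty$.

*Proof.* Separating the logarithmic singularities of the Cauchy integral at its endpoints gives, on bounded sets,

$$|Y_r(\zeta)|=O\big(|\zeta-1/r|^{-\beta}|\zeta-r|^{-\beta}\big),\qquad \beta=\frac{\arctan\sqrt r}{\pi}<\frac12 .\tag{2.7}$$

This bound is locally uniform in $r$. Since $\operatorname{arccot}\sqrt w+\operatorname{arccot}\sqrt{1/w}=\pi/2$, we have $Y_r(0)=1$. At infinity, $Y_r(\zeta)\sim i\zeta^{-1/2}$.

Fix $z>0$ and integrate $Y_r(\zeta)\sqrt{\zeta-z}/\zeta$ around a large upper half-disc, indented at $0$, $1/r$ and $r$. By (2.7), the last two indentations contribute nothing in the limit. The numerator tends to $i\sqrt z$ at zero and to $i$ at infinity. Hence

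$$\mathrm{p.v.}\int_{\mathbb R}Y_r(\xi)\sqrt{\xi-z}\,\frac{d\xi}\xi=\pi(1-\sqrt z).$$

Taking real parts gives (2.6) at $(z,1)$, and scaling gives it everywhere.

Part 1 holds because $\beta+\frac12<1$, so the differentiated integrands are locally uniformly integrable.

For part 2, the first expression in (2.6) is nondecreasing in $a$ and equals $\sqrt b$ if $a\ge rb$. The second is nondecreasing in $b$ and equals $\sqrt a$ if $b\ge ra$. With $m=\min\{a,b\}$, it follows that $W_r(a,b)\ge W_r(m/r,m)=\sqrt{m/r}$.

By (2.7), $r\mapsto Y_r$ is continuous in $L^1_{\rm loc}(0,\infty)$. Together with part 2, this gives part 3.

For part 4, fix $u\in(0,1)$ and take $\xi=ru$. Substituting $w=rv$ shows that the Cauchy integral defining $Y_r(ru)$ is $O(r^{-1/2})$. Indeed, $\sqrt r\operatorname{arccot}\sqrt{rv}$ is at most $v^{-1/2}$, and its derivative is at most $v^{-3/2}$ in absolute value. Thus $\sqrt r\,Y_r(ru)\to(1-u)^{-1/2}$. Fatou's lemma now gives

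$$\limsup_{r\to\infty}W_r(1,1)\le1-\frac1\pi\int_0^1\frac{du}{\sqrt{u(1-u)}}=0.\qquad∎$$

## 3 Upper bounds

### 3.1 From continuous to discrete time

Call $Q(u,x)$ a *subsolution* on a region if $Q$ and $\partial_xQ$ are continuous there and, away from finitely many times and finitely many disjoint piecewise smooth curves $x=b(u)$, the function $Q$ is $C^{1,2}$ with

$$\partial_uQ+\tfrac12\partial_{xx}Q\ge0.$$

Let $\sigma$ be the exit time of standard Brownian motion from $(-1,1)$. It has mean 1 and, by symmetry, is independent of the exit point.

**Lemma 3.1.** Let $Q$ be continuous on $[0,\infty)\times[x-1,x+1]$, of size $O(1+u)$, and a subsolution in the interior. Then

$$Q(0,x)\le\tfrac12\mathrm E\,[Q(\sigma,x+1)+Q(\sigma,x-1)].$$

*Proof.* Multiply the differential inequality by a nonnegative test function, and integrate by parts outside thin strips around the exceptional times and curves. The boundary terms involve only $Q$ and $\partial_xQ$, so they cancel as the strips shrink. The inequality therefore holds in the sense of distributions.

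Mollifications of $Q$ are thus smooth subsolutions, and they converge locally uniformly. Apply Itô's formula to them, starting at time $\delta>0$ and stopping on exit from a compact subset of the interior. Remove the mollification, then the localization, then $\delta$, by dominated convergence. ∎

Our potentials depend on a pair $z$ of clocks. A round of duration $\theta$ that begins with $S=x$ changes $z$ to $\Gamma_x(z,\theta)$. We use one of two rules:

$$\Gamma_x((s,t),\theta)=\begin{cases}(t+\theta,\ t+\theta)&|x|<1,\\(s,\ t+\theta)&|x|\ge1,\end{cases}\tag{3.1}$$

$$\Gamma_x((a,b),\theta)=\big(a+\theta\,\mathbf 1[x>-1],\ b+\theta\,\mathbf 1[x<1]\big).\tag{3.2}$$

Starting from $(0,0)$ with unit durations, these produce $(s_t,t)$ and $(N_2(t),N_1(t))$ respectively. Call this pair $z_t$.

Let $Z_t$ be the pair produced by the same costs when the durations are independent copies of $\sigma$. Both rules are linear in $(z,\theta)$, so $\mathrm EZ_t=z_t$. The law of $Z_t$ is known at the start of round $t$. Both clocks are positive after round 1, and we always set $U((0,0),x)=\min\{x,0\}$.

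**Lemma 3.2.** Suppose that each $U(z,\cdot)$ is concave with slopes in $[0,1]$, that $|U(z,0)|=O(\sqrt{\|z\|})$, and that

$$U(z,x)\le\tfrac12\mathrm E\big[U(\Gamma_x(z,\sigma),x+1)+U(\Gamma_x(z,\sigma),x-1)\big].\tag{3.3}$$

Put $U_t(x)=\mathrm E\,U(Z_t,x)$. Then the deterministic algorithm

$$p_t=\tfrac12\big(U_t(S_{t-1}+1)-U_t(S_{t-1}-1)\big)$$

satisfies $\mathrm{Reg}_1(t)\le U_t(S_t)$ for all $t$. If $U$ is concave in $z$, the same holds with $U_t(x)=U(z_t,x)$.

*Proof.* The slope condition gives $p_t\in[0,1]$. Write $x=S_{t-1}$ and $d=S_t-x\in[-1,1]$. By induction and (3.3),

$$\mathrm{Reg}_1(t)\le U_{t-1}(x)+p_td\le\frac{1+d}2U_t(x+1)+\frac{1-d}2U_t(x-1)\le U_t(x+d).$$

The last step is the concavity argument of [12, §3.3]. If $U$ is concave in $z$, Jensen's inequality gives (3.3) with $\sigma$ replaced by 1, and the same induction applies. ∎

**Lemma 3.3.** Let $R(s,t,g)$ and $\partial_gR$ be continuous for $0<s\le t$ and $g\ge0$, with $0\le R=O(\sqrt s)$. Suppose that:

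1. $R$ is concave and nondecreasing in $g$, and $\partial_gR(s,t,0)\le\frac12$, with equality if $s=t$;
2. $R$ is nondecreasing in $s$;
3. both $(t,g)\mapsto R(s,t,g)$ and $(t,g)\mapsto R(t,t,g)$ are subsolutions for $g>0$.

Then $U((s,t),x)=R(s,t,|x|)+\min\{x,0\}$ satisfies the hypotheses of Lemma 3.2 for rule (3.1). The resulting algorithm has $\mathrm{Reg}(t)\le\mathrm E\,R(Z_t,|S_t|)$.

*Proof.* Condition 1 gives concavity and the slope bounds. If $|x|\ge1$, then (3.3) is Lemma 3.1 applied to $U((s,t+u),\cdot)$.

If $|x|<1$, first use $U((s,t),x)\le U((t,t),x)$. The one-sided slopes of $U((t+u,t+u),\cdot)$ at zero are both $\frac12$. This function is therefore a subsolution across zero, and Lemma 3.1 applies again.

Finally, $\mathrm{Reg}(t)=\mathrm{Reg}_1(t)-\min\{S_t,0\}$. ∎

### 3.2 Proof of Theorem 2.1(a)

Put $H_w=Ds/\cosh^2w$. We claim that the function (2.3) satisfies

$$R(s,t,g)=c_{\rm tie}\sqrt s-\frac1{2y}\int_0^\infty\Psi(H_w-t,g)\,dw.\tag{3.4}$$

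By Fact 2.6(4), it suffices to check $g=0$. The two sides agree for $t\ge Ds$. For $t<Ds$, the substitution $v=\sinh w$ gives

$$\int_{\{w>0:H_w>t\}}\frac{dw}{\sqrt{H_w-t}}=\int_0^{\sqrt{Ds/t-1}}\frac{dv}{\sqrt{Ds-t-tv^2}}=\frac{\pi}{2\sqrt t}.$$

So both sides have $t$-derivative $\sqrt{\pi/8}/(2y\sqrt t)$, which proves the claim.

Since $H_w\le s\le t$ for $w\ge y$, differentiating (3.4) yields

$$\partial_gR(s,t,g)=\frac1y\int_0^y\Pr\big[\sqrt{(H_w-t)_+}\,G>g\big]\,dw .$$

This is the Gaussian form of Cover's weight, averaged over the horizons $H_w\in[s,Ds]$. It is continuous, nonnegative and nonincreasing in $g$. At $g=0$ it is at most $\frac12$, with equality when $s=t$.

By (2.3), $R$ is nondecreasing in $s$. By (3.4) and Fact 2.6(2), it is smooth for $g>0$ and satisfies $\partial_tR+\frac12\partial_{gg}R=0$. These two facts give the remaining conditions of Lemma 3.3.

Formula (2.3) also shows that $R$ is concave in $(s,t)$. We may therefore use the unrandomized clocks in Lemma 3.2, which gives Algorithm 1. Hence

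$$\mathrm{Reg}(t)\le R(s_t,t,|S_t|)\le c_{\rm tie}\sqrt{s_t}.\qquad∎$$

### 3.3 Proof of Theorem 2.2(a)

Fix $r>1$ and let $\xi$ have law $\mu_r$. Define

$$U((a,b),x)=c_rW_r(a,b)+\begin{cases}\mathrm E\big[\Psi(\xi b-a,0)-\Psi(\xi b-a,x)\big]&x\ge0,\\[2pt] x+\mathrm E\big[\Psi(a/\xi-b,0)-\Psi(a/\xi-b,-x)\big]&x\le0.\end{cases}$$

On each half-line, $U$ is concave in $x$ with slopes in $[0,1]$. Its slopes at zero are $\Pr[\xi>a/b]$ from the right and $1-\Pr[\xi<a/b]$ from the left. Since $\mu_r$ has no atoms, these agree, and $\partial_xU$ is jointly continuous.

Using (2.5) and (2.6), we can rewrite

$$U=\begin{cases}K_1(a,b)-\mathrm E\,\Psi(\xi b-a,x)&x\ge0,\\ x+K_2(a,b)-\mathrm E\,\Psi(a/\xi-b,-x)&x\le0,\end{cases}\tag{3.5}$$

where

$$K_1=c_r\sqrt b-\frac{c_r}\pi\int_0^{1/r}|Y_r(w)|\sqrt{(wb-a)_+}\,\frac{dw}w,$$

$$K_2=c_r\sqrt a-\frac{c_r}\pi\int_r^\infty|Y_r(w)|\sqrt{(a-wb)_+}\,\frac{dw}w .$$

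For $x>0$, Fact 2.6(2) gives $(\partial_a+\frac12\partial_{xx})U=\partial_aK_1\ge0$. Also $\partial_bU\ge0$ there, by the definition of $U$, Fact 2.6(3) and Lemma 2.7(2). Similarly, for $x<0$ we have $(\partial_b+\frac12\partial_{xx})U=\partial_bK_2\ge0$ and $\partial_aU\ge0$.

It follows that the following are subsolutions in $(u,x)$:

- $U((a+u,b),x)$ for $x>0$;
- $U((a,b+u),x)$ for $x<0$;
- $U((a+u,b+u),x)$ for all $x$.

Lemma 3.1 therefore gives (3.3) for rule (3.2).

Since $U$ is nondecreasing in $x$ and $U-x$ is nonincreasing, (3.5) shows that

$$U\le K_1\le c_r\sqrt b,\qquad U-x\le K_2\le c_r\sqrt a$$

everywhere. Lemma 3.2 and Jensen's inequality now give $\mathrm{Reg}_i(t)\le c_r\sqrt{N_i(t)}$ for $i=1,2$.

Finally, algorithms are maps from histories to $[0,1]$, so they form a compact set in the product topology. Those achieving a given constant form a closed subset. Hence $\inf_rc_r$ is achieved as well. ∎

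## 4 Lower bounds

All costs in this section are binary. Let $T$ be the first return time to zero of a simple random walk. It is independent of the first step, and $\Pr[T>2j]=\binom{2j}j4^{-j}$. Thus

$$\sqrt u\,\Pr[T>u]\ \text{ is bounded and tends to }\sqrt{2/\pi}\text{ as }u\to\infty.\tag{4.1}$$

**Lemma 4.1.** Fix an algorithm and a history of length $t$ ending in a tie. Let $S$ continue as a simple random walk until the next tie, at time $t+T$. If the regret during this excursion is bounded above by a constant, then

$$\mathrm{Reg}(t)+\tfrac12\le\mathrm E\,\mathrm{Reg}(t+T).$$

*Proof.* After its first step, $|S|$ is a martingale until it returns to zero. So $\mathrm E|S_{t+\min\{T,m\}}|=1$ for $m\ge1$. Since $\mathrm{Reg}-|S|/2$ is a martingale,

$$\mathrm E\,\mathrm{Reg}(t+\min\{T,m\})=\mathrm{Reg}(t)+\tfrac12 .$$

Let $m\to\infty$ and apply the reverse Fatou lemma. ∎

### 4.1 Proof of Theorem 2.1(b)

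Let $f(t)$ be the largest regret over histories of length $t$ that end in a tie. The all-zero history shows that $f(t)\ge0$. Throughout an excursion starting at time $t$, the last contested round is $t+1$. Lemma 4.1 therefore gives

$$f(t)+\tfrac12\le\mathrm E\min\big\{f(t+T),\ c\sqrt{t+1}+K\big\}.\tag{4.2}$$

The theorem follows from the next lemma.

**Lemma 4.2.** If $f\ge0$ satisfies (4.2) for all $t$, then $c\ge c_{\rm tie}$ and $\limsup f(t)/\sqrt t>0$.

*Proof.* Let $k=\limsup f(t)/\sqrt t$, which lies in $[0,c]$. Fix $\delta>0$. Choose a large $t_0$ with $f(t_0)\ge(k-\delta)\sqrt{t_0}$. The function $f(u)-(k+\delta)\sqrt u$ tends to $-\infty$, so it has a maximizer $t$ on $u\ge t_0$. Then

$$f(t)\ge(k+\delta)\sqrt t-2\delta\sqrt{t_0}\ge(k-\delta)\sqrt t .$$

For $t_0$ large enough, we obtain

$$f(t+T)-f(t)\le(k+\delta)(\sqrt{t+T}-\sqrt t),$$

$$c\sqrt{t+1}+K-f(t)\le(c-k+2\delta)\sqrt t .$$

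Define $w>0$ by $(k+\delta)\cosh w=c+3\delta$. Substituting both bounds in (4.2) gives

$$\frac12\le(k+\delta)\,\mathrm E\Big[\sqrt{\min\{t+T,\ t\cosh^2w\}}-\sqrt t\Big]=(k+\delta)\int_0^{t\sinh^2w}\frac{\Pr[T>u]}{2\sqrt{t+u}}\,du .$$

Let $t_0\to\infty$. By (4.1) and dominated convergence, the integral tends to

$$\frac1{\sqrt{2\pi}}\int_0^{\sinh^2w}\frac{dv}{\sqrt{v(1+v)}}=\sqrt{\frac2\pi}\,w.$$

Hence $(k+\delta)w\ge\sqrt{\pi/8}$, and

$$c+3\delta\ge\sqrt{\frac\pi8}\,\frac{\cosh w}{w}\ge c_{\rm tie}.$$

Let $\delta\to0$. If $k$ were zero, then $(k+\delta)w=O(\delta\ln(1/\delta))$ would tend to zero, a contradiction. ∎

### 4.2 Proof of Theorem 2.2(b)

For integers $a,b\ge1$, let $f(a,b)$ be the largest regret over histories that end in a tie with $(N_2,N_1)=(a,b)$. The set of such histories is finite and nonempty. Both experts are best at a tie, so

$$f(a,b)\le c\sqrt{\min\{a,b\}}+K.\tag{4.3}$$

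By (2.1), the algorithm satisfies the hypothesis of Theorem 2.1(b), so Lemma 4.1 applies. The first round of an excursion is contested, and its other rounds have a common leader. Thus

$$f(a,b)+\tfrac12\le\tfrac12\mathrm E f(a+T,b+1)+\tfrac12\mathrm E f(a+1,b+T).\tag{4.4}$$

For $r>1$, define

$$q(r)=\limsup_{\min\{a,b\}\to\infty}\frac{f(a,b)}{W_r(a,b)}.$$

By (4.3) and Lemma 2.7, $q$ is continuous and $0\le q(r)\le c\sqrt r$.

**Lemma 4.3.** If $q(r)>c$, then $q(r)\ge c_r$.

*Proof.* Write $q=q(r)$ and $W=W_r$, and fix $0<\delta<q-c$. Choose $(a_0,b_0)$, with both coordinates large, at which $f\ge(q-\delta)W$.

Consider the points with $a\ge a_0$ and $b\ge b_0$ at which $f-(q+\delta)W$ is at least its value at $(a_0,b_0)$. Since $W$ is nondecreasing, each such point satisfies

$$f\ge(q+\delta)W-2\delta W(a_0,b_0)\ge(q-\delta)W.$$

By (4.3) and Lemma 2.7(2), these points all lie in the cone $1/r<a/b<r$. Within that cone, $f-(q+\delta)W$ tends to $-\infty$. It therefore attains its maximum over the whole quadrant at some point $(a,b)$ of the cone. At this point, (4.4) gives

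$$1\le(q+\delta)\,\mathrm E\big[W(a+T,b+1)+W(a+1,b+T)-2W(a,b)\big].\tag{4.5}$$

Let $(a_0,b_0)$ go to infinity, and pass to a subsequence along which $a/b\to z\in[1/r,r]$. Lemma 2.7 implies $\partial_aW=O(a^{-1/2})$ and $\partial_bW=O(b^{-1/2})$ everywhere, so the shifts by 1 are negligible. By homogeneity, (4.1) and dominated convergence,

$$\mathrm E\,W(a+T,b)-W(a,b)=\int_0^\infty\partial_aW(a+u,b)\Pr[T>u]\,du\ \longrightarrow\ \sqrt{\frac2\pi}\int_0^\infty\partial_aW(z+v,1)\frac{dv}{\sqrt v}.$$

The last integrand vanishes for $v\ge r$. Differentiate the first line of (2.6) and use $\int_0^h dv/\sqrt{v(h-v)}=\pi$. The limit equals

$$\frac1{\sqrt{2\pi}}\int_z^r\operatorname{Re}Y_r(\xi)\frac{d\xi}\xi=\frac{\mu_r((z,r))}{c_r}.$$

In the same way, the second line of (2.6) gives

$$\mathrm E\,W(a,b+T)-W(a,b)\ \longrightarrow\ \frac1{\sqrt{2\pi}}\int_{1/r}^z\operatorname{Im}Y_r(\xi)\frac{d\xi}{\sqrt\xi}=\frac{\mu_r((1/r,z))}{c_r}.$$

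These limits sum to $1/c_r$ for every $z$. Hence (4.5) yields $q+\delta\ge c_r$, and $\delta$ was arbitrary. ∎

By Lemma 4.2, there are $k>0$ and ties at arbitrarily late times $t$ with regret at least $k\sqrt t$. At these ties $a,b\le t$, and $\min\{a,b\}\to\infty$ by (4.3). Therefore $q(r)\ge k/W_r(1,1)$, which tends to infinity with $r$ by Lemma 2.7(4).

Suppose $c<c_{\rm lead}$. Since $q(r)\le c\sqrt r$, we have $q(r)<c_{\rm lead}$ for $r$ near 1. By continuity, $q$ then takes a value in $(c,c_{\rm lead})$. This contradicts Lemma 4.3. ∎

## 5 The trade-off with the anytime constant

Let $\mathcal L=\frac12(\partial_{zz}-z\partial_z+1)$. For a function $v(u,z)$,

$$(\partial_t+\tfrac12\partial_{gg})\Big[\sqrt t\,v(\ln t,g/\sqrt t)\Big]=\frac{\partial_uv+\mathcal Lv}{\sqrt t}.\tag{5.1}$$

By Kummer's equation, $\phi_\nu(z)=zM(-\nu,\frac32,z^2/2)$ satisfies

$$\mathcal L\phi_\nu=-\nu\phi_\nu,\qquad \phi_\nu(0)=0,\qquad \phi_\nu'(0)=1.$$

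The Dirichlet eigenvalues of $-\mathcal L$ on $(0,\gamma)$ are thus the roots of $\nu\mapsto\phi_\nu(\gamma)$. They are positive, because the series for $M$ has nonnegative terms when $\nu\le0$. So $\omega$ is the principal eigenvalue, and $\phi_\omega>0$ on $(0,\gamma)$ by Sturm–Liouville theory.

### 5.1 Proof of Theorem 2.3(a)

We use the following facts from [12, §§2.2 and 5.2]. For a constant $\kappa>0$, the function

$$v_*(z)=z/2+\kappa M(-\tfrac12,\tfrac12,z^2/2)$$

satisfies

$$\mathcal Lv_*=0,\quad v_*''=-\kappa e^{z^2/2},\quad v_*(0)=\kappa,\quad v_*'(0)=\tfrac12,\quad v_*(\gamma)=\tfrac\gamma2,\quad v_*'(\gamma)=0.$$

The potential of [12] is $\sqrt t\,v_*(\min\{g/\sqrt t,\gamma\})$. We deform it into a constant potential, which corresponds to following the leader.

**Lemma 5.1.** There are $u_1\in\mathbb R$ and $v:\mathbb R\times[0,\infty)\to[0,\gamma/2]$, with $v$ and $\partial_zv$ continuous, such that:

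1. $v$ is concave and nondecreasing in $z$, and nonincreasing in $u$;
2. away from two values of $u$ and one piecewise smooth curve, $v$ is smooth and $\partial_uv+\mathcal Lv\ge0$;
3. $v(u,0)=\kappa$ for $u\le u_1$, and $v(u,z)=\kappa e^{-(u-u_1)/2}$ for $u\ge u_1$;
4. $\partial_zv(u,0)=\frac12-O(e^{\omega u})$ as $u\to-\infty$.

*Proof.* Choose $\nu\in(\omega,2\omega)$ with $\phi_\nu(\gamma)\ne0$, and put $\psi=\phi_\nu/\phi_\nu(\gamma)$. The function

$$\tilde v(u,z)=v_*(z)-e^{\omega u}\phi_\omega(z)-e^{\nu u}\psi(z)$$

solves $\partial_u\tilde v+\mathcal L\tilde v=0$. For all sufficiently negative $u$, it is strictly concave on $[0,2\gamma]$. By the implicit function theorem, its maximizer there is a smooth function $z_u=\gamma+O(e^{\omega u})$.

We check that

$$-\partial_u\tilde v=\omega e^{\omega u}\phi_\omega+\nu e^{\nu u}\psi$$

is positive on $(0,z_u]$. Fix a small $\eta>0$ such that $\psi\ge\frac12$ within $\eta$ of $\gamma$.

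- On $[0,\gamma-\eta]$ we have $\phi_\omega=\Omega(z)$ and $|\psi|=O(z)$. The first term dominates because $\nu>\omega$.
- On $[\gamma-\eta,z_u]$ the first term is at least $-O(e^{2\omega u})$. The second term outweighs this because $\nu<2\omega$.

Hence, for each sufficiently negative $u$, the function $-\partial_u\tilde v$ is at least a positive multiple of $z$ on $[0,z_u]$.

For $u\le u_0$, with $u_0$ sufficiently negative, set $v(u,z)=\tilde v(u,\min\{z,z_u\})$. Beyond $z_u$ this equals $m(u)=\tilde v(u,z_u)$. We have $m'(u)=(\partial_u\tilde v)(u,z_u)<0$, while $m\to\gamma/2$ and $m'\to0$ as $u\to-\infty$. Thus $v\le\gamma/2$, and beyond $z_u$ we have $\partial_uv+\mathcal Lv=m'+m/2>0$.

Next let $v_0=v(u_0,\cdot)$. Below $z_{u_0}$ we have $\mathcal Lv_0=-\partial_u\tilde v(u_0,\cdot)$, and above it $\mathcal Lv_0=m(u_0)/2$. Also $0\le v_0-\kappa=O(\min\{z,1\})$. So there is $\alpha>0$ with

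$$\mathcal Lv_0\ge\alpha(v_0-\kappa),\qquad \mathcal L\kappa=\kappa/2\ge\alpha(v_0-\kappa).$$

Put $u_1=u_0+1/\alpha$. On $[u_0,u_1]$, let $v$ interpolate linearly in $u$ from $v_0$ to the constant $\kappa$. Then $\partial_uv=-\alpha(v_0-\kappa)$, and the displayed inequalities give part 2.

For $u\ge u_1$, use the formula in part 3, which solves $\partial_uv+\mathcal Lv=0$. The remaining assertions follow directly from the construction. ∎

For a large parameter $L$, define

$$\hat R(s,t,g)=A\sqrt t\;v\big(\ln(t/s)-L,\ g/\sqrt t\big),\qquad A=\frac1{2\partial_zv(-L,0)}=1+O(e^{-\omega L}).$$

We verify the conditions of Lemma 3.3. Parts 1 and 3 of Lemma 5.1 show that $\partial_zv(u,0)$ is nonincreasing in $u$, which gives condition 1. Condition 2 holds because $v$ is nonincreasing in $u$. Condition 3 follows from (5.1) and $\mathcal Lv\ge-\partial_uv\ge0$.

Moreover, $\hat R$ is constant in $(t,g)$ once $t\ge e^{L+u_1}s$. Therefore

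$$\hat R(s,t,g)\le\frac{A\gamma}2\sqrt{\min\{t,\ e^{L+u_1}s\}}.$$

The right side is concave in $(s,t)$. By Lemma 3.3 and Jensen's inequality, its value at $(s_t,t)$ bounds $\mathrm{Reg}(t)$. Taking $L=\omega^{-1}\ln(1/\epsilon)+L_0$, for a large absolute constant $L_0$, proves the claim. ∎

### 5.2 Proof of Theorem 2.3(b)

Let $B$ be Brownian motion. Following Breiman [3], we pass to the Ornstein–Uhlenbeck process $V_u=e^{-u/2}B_{e^u}$, whose generator is $\mathcal L-\frac12$. We use a standard consequence of the eigenfunction expansion of its killed transition density.

**Fact 5.2.** Let $I\supset[\frac12,1]$ be a bounded open interval, and let $\theta$ be the principal Dirichlet eigenvalue of $\frac12-\mathcal L$ on $I$. The probability that $V$ stays in $I$ for time $u$ is $O(e^{-\theta u})$, uniformly in the starting point. For $u\ge1$ and starting points in $[\frac12,1]$, the probability that it does so and ends in $[\frac12,1]$ is $\Omega(e^{-\theta u})$.

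For $I=(-\gamma,\gamma)$ we have $\theta=\frac12$, with eigenfunction $M(-\frac12,\frac12,z^2/2)$. For $I=(0,\gamma)$ we have $\theta=\frac12+\omega$.

Assume (2.4). Let $\tau=\inf\{t\ge1:|B_t|\ge\gamma\sqrt t\}$ and $\tau_m=\min\{\tau,e^m\}$. Let $\rho_m$ be the last zero of $B$ before $\tau_m$. We claim that

$$\tfrac12\mathrm E|B_{\tau_m}|\le\mathrm E\min\big\{(\gamma/2+\epsilon)\sqrt{\tau_m},\ C\sqrt{\rho_m}\big\}.\tag{5.2}$$

To see this, apply (2.2) and (2.4) to a random walk stopped at the first $t\ge k$ with $|S_t|\ge\gamma\sqrt t$, or at $\lfloor ke^m\rfloor$ if that is earlier. Divide by $\sqrt k$ and let $k\to\infty$.

Almost surely, $B$ passes strictly beyond the boundary immediately after $\tau$, is nonzero at $\tau_m$, and changes sign near each of its zeros. By Donsker's theorem, the rescaled stopping time, position and last zero therefore converge jointly in law. The rescaled right side is bounded, and Fatou's lemma handles the left side. This proves (5.2).

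Define $L$ by $e^{L/2}=4C/\gamma$. Theorem 2.1 gives $C\ge c_{\rm tie}>\gamma/2$, so $L\ge1$. For an integer $j\ge1$, let $E_j$ be the event that $V$ does the following:

1. it stays in $(-\gamma,\gamma)$ during $[0,j]$ and ends in $[\frac12,1]$;
2. it stays in $(0,\gamma)$ during $[j,j+L]$ and ends in $[\frac12,1]$;
3. it then reaches $\gamma$ before $0$, within one unit of time.

Fact 5.2 and the Markov property give

$$\Pr[E_j]=\Omega\big(e^{-j/2}e^{-(1/2+\omega)L}\big).$$

On $E_j$ we have $e^{j+L}<\tau\le e^{j+L+1}$. So these events are disjoint, and $\mathrm E[\sqrt\tau;E_j]=\Omega(e^{-\omega L})$.

If $j\le m-L-1$, then on $E_j$ we also have $\tau_m=\tau$ and $C\sqrt{\rho_m}\le Ce^{j/2}\le\frac\gamma4\sqrt\tau$. The right side of (5.2) is therefore at most

$$(\gamma/2+\epsilon)\,\mathrm E\sqrt{\tau_m}-(m-L-2)\cdot\Omega(e^{-\omega L}).$$

The left side is at least

$$\frac\gamma2\Big(\mathrm E\sqrt{\tau_m}-e^{m/2}\Pr[\tau>e^m]\Big).$$

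By Fact 5.2, $e^{m/2}\Pr[\tau>e^m]=O(1)$ and $\mathrm E\sqrt{\tau_m}=O(m)$. Compare the two sides, divide by $m$ and let $m\to\infty$. This gives

$$\epsilon=\Omega(e^{-\omega L})=\Omega(C^{-2\omega}).\qquad∎$$

## Appendix A. Proof of Theorem 2.4

Cai et al. [4, Theorem 1.1] give an algorithm $\mathcal A$ for $n$ experts whose regret is at most $a\sqrt t$ for all $t\ge1$, where

$$a=\big(1+O(\sqrt{\ln\ln n/\ln n})\big)\sqrt{\ln n/2}.$$

Put $\Lambda=a+4$. Start a copy of $\mathcal A$ in round 1, and restart it in each contested round $t$ with $t>\Lambda s_{t-1}$.

Maintain a mixture of $\mathcal A$ and follow-the-leader, updating the mixing weight in $[0,1]$ by projected gradient descent with step size $1/\sqrt t$. By the telescoping argument of [16], on any interval ending at time $t$, the mixture's cost exceeds that of either component by at most

$$\frac{\sqrt t}2+\frac12\sum_{u\le t}\frac1{\sqrt u}\le\frac32\sqrt t.$$

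Play the mixture if $t\le\Lambda s_t$, and otherwise follow the leader. We prove by induction on $t$ that $\mathrm{Reg}(t)\le c\sqrt{s_t}$, where

$$c=\frac{a+3\sqrt\Lambda}{1-\Lambda^{-1/2}}=a+O(\sqrt\Lambda).$$

Write $s=s_t$, and let $t_0\le s$ be the round in which the current copy of $\mathcal A$ started. Let $i$ be the leader of the rounds in $(s,t]$, or any best expert if $s=t$. Then $\mathrm{Reg}(t)=\mathrm{Reg}_i(t)$, and we split this into three parts.

- The rounds before $t_0$, if any, contribute at most $c\sqrt{s_{t_0-1}}\le c\sqrt{s/\Lambda}$, by induction.
- The mixture is played throughout $[t_0,s]$, since otherwise there would have been a later restart. These rounds contribute at most $(a+\frac32)\sqrt s$.
- In $(s,t]$, follow-the-leader plays $i$, and the mixture is used only up to time $\Lambda s$. These rounds contribute at most $\frac32\sqrt{\Lambda s}$.

The sum is at most $c\sqrt s$. ∎

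## References

1. S. Banerjee, A. Bhatt and C. L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.
2. H. Berestycki and L. Nirenberg. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* 22, 1991.
3. L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.
4. Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, G. Velegkas and D. Wang. Prediction with expert advice: anytime regret with many experts matches the fixed-time constant. arXiv:2609.27206, 2026.
5. J. Calder and N. Drenska. The finite-horizon five-expert prediction problem. arXiv:2609.38035, 2026.
6. N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. *J. ACM* 44, 1997.
7. T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
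8. A. Cox, D. Hobson and J. Obłój. Pathwise inequalities for local time: applications to Skorokhod embeddings and optimal stopping. *Ann. Appl. Probab.* 18, 2008.
9. B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* 43, 1976.
10. S. de Rooij, T. van Erven, P. Grünwald and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR* 15, 2014.
11. L. Greenstreet, N. Harvey and V. S. Portella. Efficient and optimal fixed-time regret with two experts. arXiv:2203.07577, 2022.
12. N. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994, 2020.
13. H. Luo and R. Schapire. Towards minimax online learning with unknown time horizon. *ICML*, 2014.
14. N. I. Muskhelishvili. *Singular Integral Equations*. Noordhoff, 1953.
15. A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NIPS*, 2014.
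16. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
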